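# Adversarial Regression with General Matrix Divergences: When Is Non-negativity Free?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel-weighted regression can be robustified by letting an adversary pick a doubly non-negative weighting matrix from a divergence ball. Le, Nguyen, Yamada, Blanchet and Nguyen showed that the entrywise constraints can be dropped for the log-determinant and the Bures-Wasserstein divergences, which leaves a univariate problem. We determine which divergences have this property. For an orthogonally invariant, additive and analytic divergence of Legendre type, the constraints are redundant for all non-negative loss matrices if and only if the inverse gradient map is a noncommutative power series with non-negative coefficients. We make this criterion explicit in the symmetry class of each of the two known examples, and we extend it to non-convex divergences including Fisher-Rao, inverse Stein and Rényi. We also show that the property fails for the von Neumann, log-Euclidean, Hellinger and Frobenius divergences.

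## 1 Introduction

Given samples $(\hat z_i,\hat x_i,\hat y_i)_{i=1}^N$, a query point $z_0$ and a kernel $K$, local regression minimizes $\sum_i K(z_0,\hat z_i)\,\ell(\beta,\hat x_i,\hat y_i)$ over $\beta$. If $K$ is non-negative and positive definite, its Gram matrix $\widehat\Omega$ is *doubly non-negative*, that is, positive semidefinite with non-negative entries. Le et al. [11] guard against misspecified weights by solving

$$\min_\beta\ \max\big\{\langle\Omega,V(\beta)\rangle:\ \Omega\succeq0,\ \Omega\ge0,\ \varphi(\Omega,\widehat\Omega)\le\rho\big\},\tag{1}$$

where $\varphi$ is a matrix divergence and $V(\beta)$ collects the losses.

**Example 1.1 (Single query).** In [11], $V(\beta)=e_0l^\top+le_0^\top\in\mathbb S^{N+1}$, where $l_0=0$ and $l_i=\ell(\beta,\hat x_i,\hat y_i)\ge 0$. This covers the Nadaraya-Watson and the locally linear estimators.

**Example 1.2 (Multiple queries).** Suppose that several query points, each with its own parameter $\beta_j$, share one weighting matrix. Then
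$$V(\beta)=\begin{bmatrix}0&L\\L^\top&0\end{bmatrix},\qquad L_{ji}=\ell(\beta_j,\hat x_i,\hat y_i)\ge0 .$$

The difficulty in (1) is the quadratic number of constraints $\Omega\ge0$. Without them, linear optimization over a Bures-Wasserstein or log-determinant ball reduces to a scalar equation [13, 16]. Other balls have been studied for likelihood evaluation [14] and covariance estimation [17], also without entrywise constraints. The main results of Le et al. [11, Theorems 3.2 and 4.2] state that these constraints are redundant in Example 1.1 for the log-determinant and the Bures-Wasserstein divergences. We know of no earlier result that decides this question for another divergence.

The question is related to the study of functions $g$ for which $g(X)\ge0$ whenever $X\ge0$; see Micchelli and Willoughby [12], Hansen [8], and Bharali and Holtz [2]. In all dimensions at once, that property amounts to non-negative Taylor coefficients. We follow the same principle. In our problem, however, the map depends on two noncommuting matrices and is defined only implicitly.

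**Contributions.**

- We give a necessary and sufficient condition for the constraints to be redundant (Theorem 3.1). Under this condition, the univariate representation of [11] holds for every non-negative loss matrix (Theorem 3.2). Both theorems of [11] are special cases, under their standing assumption $\widehat\Omega\succ0$.
- We make the condition explicit for congruence-invariant divergences, including non-convex ones (Theorem 4.2), and for divergences that are homogeneous of degree one (Theorem 5.2). For the first class we also find the sharp single-query criterion and a closed form for the weights (Theorem 4.4).
- We give an obstruction that applies already to a single query (Theorem 6.1). It singles out the log-determinant divergence among Bregman divergences.

Together, the results decide the question for all seven divergences listed in [17, Table 1].

**Organization of the paper.** Section 2 sets up the framework and Section 3 states the characterization. Sections 4 and 5 treat the two symmetry classes, and Section 6 contains the negative results. Complete proofs are in the Appendix.

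**Notations.** We write $\mathbb S^n$, $\mathbb S^n_+$ and $\mathbb S^n_{++}$ for the real symmetric, positive semidefinite and positive definite matrices, with rows numbered from $0$. The order $\ge$ is entrywise, $\succeq$ is the Loewner order, and $\langle A,B\rangle=\operatorname{Tr}[AB]$. We put $E_{ij}=e_ie_j^\top+e_je_i^\top$. For a word $w$ in the letters $\mathsf a,\mathsf t$, the product $w(A,T)$ is obtained by substituting $A$ for $\mathsf a$ and $T$ for $\mathsf t$. The length of $w$ is $|w|$, and $\mathcal W_k$ is the set of words with exactly $k$ letters $\mathsf t$.

## 2 A Reweighting Framework with General Divergences

The following assumption extends the standing assumption of [11].

**Assumption 2.1 (Data).** The entries of $V(\beta)\in\mathbb S^n$ are non-negative, convex and continuously differentiable in $\beta$. The matrix $\widehat\Omega$ is positive definite and non-negative.

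A *divergence* is a family of functions $\varphi:\mathbb S^n_+\times\mathbb S^n_{++}\to[0,\infty]$, $n\ge1$, that are lower semicontinuous in the first argument and vanish exactly when the two arguments agree. We set $\varphi(\Omega,A)=+\infty$ for $\Omega\notin\mathbb S^n_+$. Gradients, Hessians and the convex conjugate $\varphi^*$ refer to the first argument. Define

$$\mathcal V_\rho(A)=\{\Omega\succeq0:\varphi(\Omega,A)\le\rho\},\qquad \mathcal U_\rho(A)=\{\Omega\in\mathcal V_\rho(A):\Omega\ge0\}.$$

The worst-case loss is $F_{\varphi,\rho}(\beta)=\sup_{\Omega\in\mathcal U_\rho(\widehat\Omega)}\langle\Omega,V(\beta)\rangle$. It is a supremum of convex functions, so it is convex even if $\varphi$ is not.

**Definition 2.2 (Exactness).** A divergence is *exact* if

$$\sup_{\Omega\in\mathcal U_\rho(A)}\langle\Omega,T\rangle=\sup_{\Omega\in\mathcal V_\rho(A)}\langle\Omega,T\rangle\tag{2}$$

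for all $n$, all $\rho>0$, and all non-negative $A\in\mathbb S^n_{++}$ and $T\in\mathbb S^n$. It is *single-query exact* if this holds for the matrices $T$ of the form in Example 1.1.

**Definition 2.3 (Regular and Legendre divergences).** A divergence is *regular* if:

1. $\varphi(O\Omega O^\top,OAO^\top)=\varphi(\Omega,A)$ for orthogonal $O$, and $\varphi(\Omega\oplus\Omega',A\oplus A')=\varphi(\Omega,A)+\varphi(\Omega',A')$;
2. $\varphi$ is real analytic near each pair $(A,A)$ and has a positive definite Hessian there;
3. every neighborhood of $A$ contains $\mathcal V_\rho(A)$ for some $\rho>0$.

A regular divergence is *Legendre* if each $\varphi(\cdot,A)$ is convex, is real analytic with positive definite Hessian on $\mathbb S^n_{++}$, and has a gradient whose norm tends to infinity at every boundary point of $\mathbb S^n_{++}$.

Condition 3 is automatic for convex divergences, because a closed convex function with a unique minimizer has compact sublevel sets.

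For a regular $\varphi$, the analytic implicit function theorem defines the *response* $R(A,T)$, for $T$ near $0$, by

$$\nabla\varphi\big(R(A,T),A\big)=T,\qquad R(A,T)=A+\sum_{k\ge1}R_k(A,T).$$

Here $R_k$ is a homogeneous polynomial of degree $k$ in $T$ whose coefficients are real analytic in $A\in\mathbb S^n_{++}$.

## 3 Adversarial Reweighting Scheme using a Legendre Divergence

Our main result shows that exactness is an algebraic property of the response.

**Theorem 3.1 (Characterization).** *For a regular divergence $\varphi$, consider the following statements.*

*(a) $\varphi$ is exact.*

*(b) For every non-negative $A\succ0$ and every $T$ of the form in Example 1.2, equality (2) holds for all sufficiently small $\rho$.*

*(c) There are constants $c_w\ge0$, independent of the dimension, such that for every $k\ge1$*

$$R_k(A,T)=\sum_{w\in\mathcal W_k}c_w\,w(A,T)\qquad(A\succ0,\ T\text{ symmetric}),\tag{3}$$

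*and $\sum_{w\in\mathcal W_k}c_wr^{|w|}<\infty$ for all $r>0$.*

*Then (a) $\Rightarrow$ (b) $\Leftrightarrow$ (c). If $\varphi$ is Legendre, all three statements are equivalent.*

For a Legendre divergence, redundancy on arbitrarily small balls therefore forces redundancy on all balls. The next theorem gives the resulting solution.

**Theorem 3.2 (Primal representation).** *Let $\varphi$ be a Legendre divergence satisfying (c), let $\rho>0$, and suppose $V(\beta)\ne0$. Then*

$$F_{\varphi,\rho}(\beta)=\min_{\gamma>0}\ \gamma\rho+\gamma\,\varphi^*\big(V(\beta)/\gamma,\widehat\Omega\big),\tag{4}$$

*and this convex univariate problem has a unique solution $\gamma^\star$. The inner problem of (1) has the unique maximizer*

$$\Omega^\star=\nabla\varphi^*\big(V(\beta)/\gamma^\star,\widehat\Omega\big)=\widehat\Omega+\sum_{k\ge1}(\gamma^\star)^{-k}\sum_{w\in\mathcal W_k}c_w\,w\big(\widehat\Omega,V(\beta)\big).\tag{5}$$

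*The matrix $\Omega^\star$ is positive definite, satisfies $\Omega^\star\ge\widehat\Omega$, and is entrywise nondecreasing in $\rho$.*

The two divergences of [11] have $R_k=(AT)^kA$ and $R_k=\sum_{i+j=k}T^iAT^j$, so both satisfy (c). As in [11], uniqueness of the maximizer gives the gradient needed by first-order methods.

**Lemma 3.3 (Gradient of $F_{\varphi,\rho}$).** *For $\varphi$ and $\rho$ as in Theorem 3.2, $F_{\varphi,\rho}$ is continuously differentiable. Its gradient is $\sum_{i,j}\Omega^\star_{ij}\nabla V_{ij}(\beta)$ if $V(\beta)\neq0$, and is zero otherwise.*

**Sketch of Proof of Theorems 3.1 and 3.2.** A theorem of Klep and Špenko [10] expands the response in words around each scalar matrix $tI$. We isolate one word by spelling it along a path graph, placing each edge either in the nominal matrix or in the loss matrix. Redundancy of the constraint that joins the two ends of the path makes the coefficient of that word non-negative. Pringsheim's theorem then extends the expansion to all nominal matrices, and we let $t\downarrow0$. A second use of Pringsheim's theorem passes from small radii to all radii.

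## 4 Adversarial Reweighting Scheme using Congruence-Invariant Divergences

The log-determinant divergence is unchanged when both arguments undergo the same congruence. By simultaneous diagonalization, every additive divergence with this invariance has the form

$$\mathbb D_f(\Omega,A)=\operatorname{Tr}f\big(A^{-1/2}\Omega A^{-1/2}\big).$$

**Definition 4.1 (Generator).** A *generator* is a real analytic function $f:(0,\infty)\to[0,\infty)$ with
$$f(1)=0,\quad f''(1)>0,\quad (x-1)f'(x)>0\ \ (x\ne1),\quad f'(0+)=-\infty,\quad f(\infty)=\infty .$$
We put $f(0)=f(0+)$. A generator is *convex-concave* if there is $x_*\in(1,\infty]$ with $f''>0$ on $(0,x_*)$ and $f''<0$ on $(x_*,\infty)$. It is *convex* if this holds with $x_*=\infty$.

Every generator gives a regular divergence $\mathbb D_f$, whose balls need not be convex. For a convex-concave $f$, let $g$ be the inverse of $f'$ restricted to $\{x>0:x\le x_*\}$. Let $\sum_{k\ge0} g_ky^k$ be the Taylor series of $g$ at $0$.

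**Theorem 4.2 (Primal representation without convexity).** *Let $f$ be a convex-concave generator. Then $\mathbb D_f$ is exact if and only if $g_k\ge0$ for all $k$.*

*Suppose this holds, $\rho>0$ and $V=V(\beta)\ne0$. Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $\widehat\Omega V$, and let $z\ge0$ be an eigenvector for $\mu_1$ with $z^\top\widehat\Omega^{-1}z=1$. Put $x_1(a)=a$ and $x_i(a)=g(f'(a)\mu_i/\mu_1)$ for $i\ge2$. Then*

$$F_{\mathbb D_f,\rho}(\beta)=\max\Big\{\sum_i\mu_ix_i(a):\ a>1,\ \sum_if(x_i(a))=\rho\Big\}.\tag{6}$$

*Every optimal $a$ gives the doubly non-negative maximizer*

$$\Omega^\star=\sum_{k\ge0}g_k\Big(\frac{f'(a)}{\mu_1}\Big)^k(\widehat\Omega V)^k\,\widehat\Omega+\big[a-g(f'(a))\big]zz^\top.\tag{7}$$

**Example 4.3 (Exact divergences).**

- *Fisher-Rao.* For $f(x)=\frac12\log^2x$ we have $x_*=e$ and $g=e^{yg}$. Lagrange inversion gives $g_k=(k+1)^{k-1}/k!$.
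- *Jeffreys.* The generator $f(x)=\frac12(x+x^{-1})-1$ is convex, and $g(y)=(1-2y)^{-1/2}$.
- *Rényi.* The Rényi divergence of order $r$ between centered Gaussians is proportional to $\mathbb D_f$ with
$$f'(x)=\frac{x-1}{x\,(r+(1-r)x)}.$$
The values $r=0,\frac12,1$ give the inverse Stein, Bhattacharyya and log-determinant divergences. Put $\zeta=x-1$ and $\Theta(\zeta)=(1+\zeta)(1+(1-r)\zeta)$. Then $f'=\zeta/\Theta$ and $f''=(1-(1-r)\zeta^2)/\Theta^2$. For $r\in[0,1]$ the generator is thus convex-concave, and the recursion $g-1=y\,\Theta(g-1)$ gives $g_k\ge0$.

For a single query, exactness holds under a weaker condition, and the solution needs no spectral computation. In the notation of Example 1.1 with $l\neq0$, put

$$m=e_0^\top\widehat\Omega l,\qquad s=\big(\widehat\Omega_{00}\;l^\top\widehat\Omega l\big)^{1/2},\qquad\text{so that }0\le m<s.$$

**Theorem 4.4 (Single query).** *Let $f$ be any generator such that*

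$$\frac{f'(a)}{a-1}\le\frac{f'(b)}{b-1}\qquad\text{whenever }0<b<1<a\text{ and }f'(a)+f'(b)\ge0.\tag{8}$$

*(i) The divergence $\mathbb D_f$ is single-query exact, and for $\rho>0$*

$$F_{\mathbb D_f,\rho}(\beta)=\max\{(s+m)a-(s-m)b:\ a,b\ge0,\ f(a)+f(b)\le\rho\}.\tag{9}$$

*Each solution $(a,b)$ gives a doubly non-negative maximizer with weights*

$$\Omega^\star e_0=\frac{a+b}2\,\widehat\Omega e_0+\frac{a-b}2\,\frac{\widehat\Omega_{00}}s\,\widehat\Omega l.\tag{10}$$

*(ii) If also $f''\ge1$ on $(0,1]$ and $f''>-1$ on $(1,\infty)$, then the maximizer is unique and (9) can be solved by bisection.*

*Conversely, let $f$ be a convex generator that violates (8). Then (2) fails for a single query at every sample size $N\ge3$.*

All generators in Example 4.3 satisfy (8) and the hypothesis of (ii). For them, the worst-case loss and weights cost one matrix-vector product and a scalar search that does not involve $N$.

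The two notions of exactness differ. For $f'(x)=x-1/x$, the ratio $f'(x)/(x-1)=1+1/x$ decreases, so (8) holds. On the other hand, $g(y)=(y+\sqrt{y^2+4})/2$ has $g_4=-1/128$.

**Sketch of Proof of Theorems 4.2 and 4.4.** The relaxed problem reduces to one in the eigenvalues. Strong duality may fail, but a standard exchange argument shows that at most one eigenvalue lies in the concave region of $f$. That eigenvalue belongs to the Perron direction of $\widehat\Omega V$, so its extra contribution in (7) is non-negative. For a single query, $\Omega^\star-\widehat\Omega$ has rank two, and (8) compares its two coefficients.

## 5 Adversarial Reweighting Scheme using Homogeneous Divergences

The Bures-Wasserstein divergence $\mathbb W(\Omega,A)=\operatorname{Tr}[\Omega+A-2(A^{1/2}\Omega A^{1/2})^{1/2}]$ is homogeneous of degree one. Here $\varphi$ has *degree $d$* if $\varphi(t\Omega,tA)=t^d\varphi(\Omega,A)$ for all $t>0$. Homogeneity alone does not determine a divergence from its scalar values. Exactness does, and it selects a family known from quantum information [1, 9].

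**Definition 5.1 (Measured divergence).** For a convex generator $f$, let

$$\mathbb M_f(\Omega,A)=\sup\ \sum_i(u_i^\top Au_i)\,f\Big(\frac{u_i^\top\Omega u_i}{u_i^\top Au_i}\Big),$$

where the supremum is over orthonormal bases $(u_i)$ of $\mathbb R^n$. Put $\bar y=f'(\infty)$ and $h(y)=\sup_{x\ge0}\{xy-f(x)\}$ for $y<\bar y$.

**Theorem 5.2 (Classification in degree one).** *A divergence $\varphi$ is Legendre, of degree one and exact if and only if $\varphi=\mathbb M_f$ for a convex generator whose conjugate $h$ is operator monotone on $(-\infty,\bar y)$.*

*In that case $\bar y<\infty$, and $h(y)=\int\frac{y}{1-\tau y}\,\nu(\mathrm d\tau)$ for a probability measure $\nu$ on $[0,1/\bar y]$. For $\rho>0$ and $V=V(\beta)\neq0$,*

$$F_{\varphi,\rho}(\beta)=\min_{\gamma\bar yI\succ V}\ \gamma\rho+\gamma\operatorname{Tr}\big[\widehat\Omega\,h(V/\gamma)\big],$$
$$\Omega^\star=\int(I-\tau V/\gamma^\star)^{-1}\,\widehat\Omega\,(I-\tau V/\gamma^\star)^{-1}\,\nu(\mathrm d\tau).$$

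The choice $\nu=\delta_1$ gives $\mathbb W$ and the formulas of [11, Theorem 4.2]. Thus every exact Legendre scheme of degree one averages Bures-Wasserstein responses. Operator monotonicity of $h$ also appears in the Uhlmann theorem of Fang, Fawzi and Fawzi [6].

For a single query, the trace above equals $\sum_\pm\pi_\pm h(\pm\|l\|_2/\gamma)$, where $\pi_\pm=\frac12(e_0\pm l/\|l\|_2)^\top\widehat\Omega(e_0\pm l/\|l\|_2)$. The search for $\gamma^\star$ again involves only scalars.

**Example 5.3 (Measured power divergences).** Let $f''(x)=x^{\alpha-2}$ with $\alpha\le\frac12$. Then
$$h(y)=\alpha^{-1}\big[(1-(1-\alpha)y)^{-\alpha/(1-\alpha)}-1\big],$$
read as $-\log(1-y)$ when $\alpha=0$. The exponent lies in $[-1,1)$, so $h$ is operator monotone by the Loewner-Heinz theorem. All these divergences are exact, and $\alpha=\frac12$ gives $2\mathbb W$.

**Sketch of Proof of Theorem 5.2.** Homogeneity leaves in (3) only the words with one letter $\mathsf a$. Hence $\varphi^*(T,A)=\operatorname{Tr}[Ah(T)]$, first near $T=0$ and then by analytic continuation. Since $\varphi^*$ is monotone in the Loewner order, so is $h$. The converse follows from Loewner's integral representation.

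## 6 Divergences for which the Scheme Fails

Our last result is a test on $2\times2$ matrices. For a regular $\varphi$ and $x,y>0$, define $\kappa(x,y)>0$ by

$$\varphi\left(\begin{bmatrix}x&\epsilon\\\epsilon&y\end{bmatrix},\begin{bmatrix}x&0\\0&y\end{bmatrix}\right)=\frac{\epsilon^2}{\kappa(x,y)}+o(\epsilon^2).$$

**Theorem 6.1 (Single-query obstruction).** *If a regular $\varphi$ is single-query exact, then $\kappa$ is an everywhere convergent power series with non-negative coefficients. In particular:*

*(i) If $\varphi$ has degree $d$, then $\kappa$ is a homogeneous polynomial of degree $2-d$.*

*(ii) If $\varphi(\Omega,A)=\operatorname{Tr}[f(\Omega)-f(A)-f'(A)(\Omega-A)]$ is the Bregman divergence of a convex generator, then $\varphi$ is a multiple of the log-determinant divergence.*

The following divergences are regular and homogeneous, and their $\kappa$ is not a polynomial. None of them is single-query exact. We write $\Lambda=(x-y)/(\log x-\log y)$.

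| Divergence | $\varphi(\Omega,A)$ | $\kappa(x,y)$ |
|---|---|---|
| von Neumann | $\operatorname{Tr}[\Omega\log\Omega-\Omega\log A-\Omega+A]$ | $\Lambda$ |
| Log-Euclidean | $\operatorname{Tr}[(\log\Omega-\log A)^2]$ | $\Lambda^2/2$ |
| Hellinger | $\operatorname{Tr}[(\Omega^{1/2}-A^{1/2})^2]$ | $(\sqrt x+\sqrt y)^2/2$ |
| Weighted quadratic | $\operatorname{Tr}[(\Omega-A)^2A^{-1}]$ | $xy/(x+y)$ |

**Remark 6.2 (The boundary condition is needed).** The Frobenius divergence $\frac12\operatorname{Tr}[(\Omega-A)^2]$ is convex and satisfies (c) with $R=A+T$, yet it is not single-query exact. In $\mathbb S^4$, take $A=I+\frac34(E_{01}+E_{23})$ and $T=2E_{12}$, which is a single-query matrix after relabeling. The only negative eigenvalue of $A+T$ is $-\frac54$, with eigenvector $v=(1,-3,3,-1)^\top$. The projection of $A+T$ onto $\mathbb S^4_+$ is therefore $\Pi=A+T+\frac1{16}vv^\top$.

The matrix $\Pi$ uniquely maximizes $\langle\Omega,T\rangle-\varphi(\Omega,A)$. Hence it uniquely maximizes $\langle\Omega,T\rangle$ on the compact ball of radius $\varphi(\Pi,A)$. But $\Pi_{03}=-\frac1{16}$, so (2) fails.

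**Concluding Remarks.** For Legendre divergences, the entrywise constraints in (1) are redundant exactly when the adversary's response is a non-negative combination of products of the nominal matrix and the loss matrix. Three questions remain. For a single query, our sharp criteria cover the convex congruence-invariant and the Bregman classes, while the general necessary and sufficient conditions differ. For non-convex generators and several queries, we do not claim that the equation in (6) has only one root. Finally, we have not treated singular nominal matrices, which the Bures-Wasserstein theorem of [11] allows in its statement.

## A Proofs and Additional Discussions

We abbreviate $A=\widehat\Omega$ and $T=V(\beta)$ where appropriate. We use the following published results.

**(F1)** [10, Proposition 3.1]. Consider a family of polynomial maps $(\mathbb R^{n\times n})^2\to\mathbb R^{n\times n}$, $n\ge1$, of bounded degree. If it respects direct sums and orthogonal similarity, it is given by a single noncommutative polynomial in the variables and their transposes.

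**(F2)** Pringsheim [7, Theorem IV.6]. A power series with non-negative coefficients and finite radius of convergence $r$ is singular at $r$. Consequently, if a function is real analytic at every point of $[0,b)$ and has non-negative Taylor coefficients at $0$, then its Taylor series converges to it on $[0,b)$.

**(F3)** [15, Theorems 26.1 and 26.5]. A closed convex function $\psi$ is of *Legendre type* if it is strictly convex and differentiable on $\operatorname{int}\operatorname{dom}\psi\neq\emptyset$, and $\|\nabla\psi\|\to\infty$ at the boundary of this set. Such a function has no subgradients outside this set. Its conjugate is also of Legendre type, and $\nabla\psi:\operatorname{int}\operatorname{dom}\psi\to\operatorname{int}\operatorname{dom}\psi^*$ is a bijection with inverse $\nabla\psi^*$.

**(F4)** Fan [5, Theorem 1.2.1]. If $X,M\in\mathbb S^n$ have decreasingly ordered eigenvalues $x_i$ and $\mu_i$, then $\langle X,M\rangle\le\sum_ix_i\mu_i$. Equality holds exactly when they have a simultaneous ordered spectral decomposition.

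**(F5)** Loewner [3, Section V.4]. A nonconstant operator monotone function $p$ on $(-1,1)$ has the form $p(\zeta)=p(0)+p'(0)\int_{[-1,1]}\frac{\zeta}{1-\lambda\zeta}\,\sigma(\mathrm d\lambda)$ for a probability measure $\sigma$. An operator monotone function on $\mathbb R$ is affine.

### A.1 Proofs of Section 3

**Lemma A.1 (Small radii).** *Let $\varphi$ be regular, let $A\succ0$ be non-negative, and let $T\ne0$. For all small $\theta>0$, the radius $\rho(\theta)=\varphi(R(A,\theta T),A)$ is positive, and (2) holds at this radius if and only if $R(A,\theta T)\ge0$.*

*Proof.* Write $R=R(A,\theta T)$. Since $\nabla\varphi(A,A)=0\ne\theta T$, we have $R\ne A$ and so $\rho(\theta)>0$. Choose an open ball around $A$ on which $\varphi(\cdot,A)$ is smooth and strictly convex. For small $\theta$ it contains $\mathcal V_{\rho(\theta)}(A)$, which is then compact. Any $\Omega\neq R$ in this set satisfies
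$$0\ge\varphi(\Omega,A)-\varphi(R,A)>\theta\langle T,\Omega-R\rangle .$$
So $R$ is the unique maximizer over $\mathcal V_{\rho(\theta)}(A)$. The compact set $\mathcal U_{\rho(\theta)}(A)\ni A$ attains the same value exactly when it contains $R$. ∎

**Lemma A.2 (Expansion in words).** *Let $\varphi$ be regular and $t>0$. There are reals $c_w(t)$, independent of the dimension, such that for each $k\geq1$ and all small $X$,*

$$R_k(tI+X,T)=\sum_{w\in\mathcal W_k}c_w(t)\,w(X,T),\tag{11}$$

*where the terms are grouped by length.*

*Proof.* Orthogonal invariance of $\varphi$ makes $\nabla\varphi$ equivariant. Equivariance under $I\oplus(-I)$ shows that the gradient at a block diagonal pair is block diagonal. Additivity identifies its blocks with the gradients at the two summands.

By local uniqueness, $R$ respects orthogonal similarity and direct sums. So does each bihomogeneous Taylor term $P(X,T)$ of $R(tI+X,T)$. Apply (F1) to $P(\frac{X+X^\top}2,\frac{T+T^\top}2)$, restrict to symmetric arguments, and keep the words of the correct bidegree. ∎

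The next lemma reads off coefficients along a path. This is a symmetric version of the device in [10, Lemma 3.6], and is related to the band-matrix tests of the one-variable theory.

**Lemma A.3 (Path test).** *Let $\varphi$ be regular and $k\ge1$. Suppose that (2) holds at all small radii whenever $A\succ0$ is non-negative and $T$ is the adjacency matrix of $k$ edges of a path. Then (c) holds for this $k$.*

*Proof.* **Step 1: $c_w(t)\ge0$.** Let $w=w_1\cdots w_q\in\mathcal W_k$. In $\mathbb S^{q+1}$ define
$$X_w=\sum_{i:\,w_i=\mathsf a}E_{i-1,i},\qquad T_w=\sum_{i:\,w_i=\mathsf t}E_{i-1,i}.$$
For a word $v$, the entry $v(X_w,T_w)_{0q}$ counts the walks from $0$ to $q$ whose edge labels spell $v$. Such a walk uses every edge. The entry therefore vanishes unless $v$ contains each letter at least as often as $w$ does. If $|v|=q$, the entry is $1$ for $v=w$ and $0$ otherwise.

For small $\epsilon>0$, the matrix $A=tI+\epsilon X_w$ is positive definite and non-negative, and $A_{0q}=0$. By (11),
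$$R_j(A,T_w)_{0q}=0\quad(1\le j<k),\qquad R_k(A,T_w)_{0q}=c_w(t)\epsilon^{q-k}+O(\epsilon^{q-k+1}).$$
Lemma A.1 gives $R(A,\theta T_w)_{0q}\ge0$ for small $\theta$. Dividing by $\theta^k$ and letting $\theta\downarrow0$ yields $R_k(A,T_w)_{0q}\ge0$. Dividing by $\epsilon^{q-k}$ and letting $\epsilon\downarrow0$ yields $c_w(t)\ge0$.

**Step 2: global convergence.** Index $\mathcal W_k$ by $J=(j_0,\dots,j_k)$ through $w_J=\mathsf a^{j_0}\mathsf t\mathsf a^{j_1}\cdots\mathsf t\mathsf a^{j_k}$. The function
$$\kappa_k(x_0,\dots,x_k)=R_k\Big(\operatorname{diag}(x_0,\dots,x_k),\ \sum_{i=1}^kE_{i-1,i}\Big)_{0k}$$
is real analytic on $(0,\infty)^{k+1}$. By (11), its Taylor series at $(t,\dots,t)$ is $\sum_Jc_J(t)\prod_i(x_i-t)^{j_i}$.

Apply (F2) to $r\mapsto\kappa_k(t+r,\dots,t+r)$ on $[0,\infty)$. It gives $\sum_Jc_J(t)r^{|J|}<\infty$ for every $r>0$, where $|J|=\sum_i j_i$. The right-hand side of (11) is thus entire in $X$. By the identity theorem,

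$$R_k(A,T)=\sum_Jc_J(t)\,w_J(A-tI,T)\qquad\text{for all }A\succ0.\tag{12}$$

**Step 3: the limit $t\downarrow0$.** From $c_J(t)=\partial^J\kappa_k(t,\dots,t)/J!$ we obtain
$$c_J'(t)=\sum_i(j_i+1)\,c_{J+e_i}(t)\ge0.$$
Hence $c_J(t)$ decreases to some $c_J\ge0$ as $t\downarrow0$. For $t\le1$, the terms of (12) are bounded in operator norm by the summable family $c_J(1)(\|A\|+1)^{|J|}\|T\|^k$. Dominated convergence gives (3), and $c_J\le c_J(1)$ gives the convergence required in (c). ∎

*Proof of Theorem 3.2.* The set $\mathcal V_\rho(A)$ is convex and compact, and $A$ is a Slater point. By Lagrange duality,
$$\max_{\Omega\in\mathcal V_\rho(A)}\langle\Omega,T\rangle=\min_{\gamma\ge0}\ \sup_{\Omega\in\operatorname{dom}\varphi(\cdot,A)}\big\{\langle\Omega,T\rangle+\gamma(\rho-\varphi(\Omega,A))\big\}.$$
Since $\mathbf 1^\top T\mathbf 1>0$, the supremum at $\gamma=0$ is infinite along $A+r\mathbf 1\mathbf 1^\top$. The dual problem is therefore (4).

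Let $\Omega^\star$ and $\gamma^\star$ be any primal and dual solutions. Then $\varphi(\Omega^\star,A)=\rho$, and $T/\gamma^\star$ is a subgradient of $\varphi(\cdot,A)$ at $\Omega^\star$. By (F3),
$$\Omega^\star\succ0,\qquad T/\gamma^\star=\nabla\varphi(\Omega^\star,A)\in\mathcal D:=\operatorname{int}\operatorname{dom}\varphi^*(\cdot,A),\qquad\Omega^\star=\nabla\varphi^*(T/\gamma^\star,A).$$
Each of $\Omega^\star$ and $\gamma^\star$ determines the other, so both are unique.

By the inverse function theorem, $\nabla\varphi^*(\cdot,A)$ is analytic on the open convex set $\mathcal D\ni0$, and it equals $R(A,\cdot)$ near $0$. Each entry of $\theta\mapsto\nabla\varphi^*(\theta T,A)$ is thus analytic on an open interval containing $[0,1/\gamma^\star]$. Its Taylor coefficients at $0$ are the corresponding entries of $A$ and of $R_k(A,T)$, which are non-negative by (c).

Now (F2) gives (5), so $\Omega^\star\ge A\ge0$. Hence $\Omega^\star\in\mathcal U_\rho(A)$, which proves (2) and (4). Finally,
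$$\frac{\mathrm d}{\mathrm d\theta}\varphi\big(\nabla\varphi^*(\theta T,A),A\big)=\theta\,\nabla^2\varphi^*(\theta T,A)[T,T]>0\qquad(\theta>0).$$
So $1/\gamma^\star$ increases with $\rho$, and (5) gives the entrywise monotonicity. ∎

*Proof of Theorem 3.1.* Equality (2) is trivial for $T=0$, and (a) $\Rightarrow$ (b) is immediate.

A matrix supported on the edges of a path takes the form in Example 1.2 once the even vertices are listed first. Since $\varphi$ is permutation invariant, Lemma A.3 gives (b) $\Rightarrow$ (c).

Under (c), we have $R(A,\theta T)\ge0$ for non-negative $A$, $T$ and small $\theta>0$. The radius $\rho(\theta)$ is continuous, positive and tends to $0$, so it takes all small positive values. Lemma A.1 then gives (b).

For a Legendre divergence, (c) $\Rightarrow$ (a) was shown in the preceding proof. ∎

*Proof of Lemma 3.3.* We have $F_{\varphi,\rho}=S\circ V$, where $S$ is the support function of the compact convex set $\mathcal U_\rho(A)$. The subdifferential of $S$ is the set of maximizers, which is $\{\Omega^\star\}$ when $V(\beta)\ne0$. A finite convex function is differentiable wherever its subgradient is unique, and its gradient is continuous on the set of such points [15, Theorems 25.1 and 25.5]. The chain rule settles this case.

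If $V(\beta)=0$, then $\beta$ minimizes every $V_{ij}$, so $\nabla V_{ij}(\beta)=0$. Since $S$ is Lipschitz and the maximizers are bounded, the gradient exists at $\beta$, vanishes there, and is continuous there. ∎

### A.2 Proofs of Section 4

Put $M=A^{1/2}TA^{1/2}$ and $X=A^{-1/2}\Omega A^{-1/2}$. The nonzero symmetric matrix $M$ is similar to $AT\ge0$. By the Perron-Frobenius theorem, $\mu_1=\max_i|\mu_i|>0$, and $AT$ has a non-negative eigenvector $z$ for $\mu_1$. By (F4),

$$\max_{\Omega\in\mathcal V_\rho(A)}\langle\Omega,T\rangle=\max\Big\{\sum_i\mu_ix_i:\ x\ge0,\ \sum_if(x_i)\le\rho\Big\},\tag{13}$$

and both feasible sets are compact.

**Lemma A.4 (Stationarity).** *For any generator, every solution $x$ of (13) is positive and satisfies $\sum_if(x_i)=\rho$. Moreover, there is $\gamma>0$ with $\mu_i=\gamma f'(x_i)$ for all $i$.*

*Proof.* If the constraint were slack, or if $x_1<1$, we could increase $x_1$. Suppose $x_i=0$ for some $i$, and fix $C>|\mu_i|/\mu_1$. Raising $x_i$ by $\epsilon$ and $x_1$ by $C\epsilon$ increases the objective. This change is feasible for small $\epsilon$ because $f'(0+)=-\infty$. Hence $x>0$.

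The gradient of the constraint is nonzero, because $\rho>0$ and $f'$ vanishes only at $1$. The Karush-Kuhn-Tucker conditions give a multiplier $\gamma\ge0$, and $\mu_1>0$ forces $\gamma>0$. ∎

*Proof of Theorem 4.2.* In dimension one, $R(1,y)=g(y)$. If $\mathbb D_f$ is exact, Theorem 3.1 gives $g_k=\sum_{w\in\mathcal W_k}c_w\ge0$ for $k\ge1$, and $g_0=1$.

Conversely, assume that all $g_k\ge0$. By rearrangement, (13) has a solution with $x_1\ge\dots\ge x_n$. Lemma A.4 gives $x_1>1$.

We claim that $x_2\le x_*$ if $n\ge2$. Otherwise, move $(x_1,x_2)$ slightly in the direction $(\mu_2,-\mu_1)$. The objective is unchanged. Along this direction, $f(x_1)+f(x_2)$ has first derivative zero and second derivative negative. We would obtain a solution with a slack constraint, contradicting Lemma A.4.

Hence $x_i=g(\mu_i/\gamma)$ for $i\ge2$, with $\gamma=\mu_1/f'(x_1)$. This says that $x=x(a)$ for $a=x_1$. Every feasible point of (6) gives a feasible point of (13), so the two values agree.

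Let $a$ be optimal in (6), and put $y=f'(a)$. The function $g$ is analytic on $(-\infty,y)$ and continuous up to $y$. By (F2) and monotone convergence, its Taylor series converges at $y$. The series therefore converges uniformly on $[-y,y]$, and by the identity theorem and continuity its sum there is $g$. This interval contains the spectrum of $yM/\mu_1$.

Choose an orthonormal eigenbasis $(u_i)$ of $M$ with $u_1=A^{-1/2}z$. Then
$$X^\star=\sum_ix_i(a)u_iu_i^\top=g(yM/\mu_1)+[a-g(y)]\,u_1u_1^\top$$
attains (13). Since $A^{1/2}M^kA^{1/2}=(AT)^kA$, the matrix $A^{1/2}X^\star A^{1/2}$ is (7). Finally, $g(y)=a$ if $a\le x_*$, and $g(y)\le x_*<a$ otherwise. All terms of (7) are thus non-negative, which proves (2). ∎

*Proof of Theorem 4.4.* Define the non-negative vectors $u=Ae_0/\sqrt{A_{00}}$ and $v=Al/\sqrt{l^\top Al}$. The vectors $A^{-1/2}u$ and $A^{-1/2}v$ have unit length and inner product $m/s$, and
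$$M=sA^{-1/2}(uv^\top+vu^\top)A^{-1/2}.$$
The nonzero eigenvalues of $M$ are therefore $m\pm s$. Their eigenvectors $A^{-1/2}(u\pm v)$ have squared length $2(s\pm m)/s$. By Lemma A.4, the remaining coordinates in (13) equal $1$, so (13) reduces to the problem in (9).

Each solution of that problem satisfies $s+m=\gamma f'(a)$ and $m-s=\gamma f'(b)$ for some $\gamma>0$. Thus $0<b<1<a$ and $f'(a)+f'(b)=2m/\gamma\ge0$. Put
$$\xi_+=\frac{s(a-1)}{2(s+m)}=\frac{s}{2\gamma}\,\frac{a-1}{f'(a)},\qquad\xi_-=\frac{s(1-b)}{2(s-m)}=\frac{s}{2\gamma}\,\frac{b-1}{f'(b)}.$$
The corresponding maximizer over $\mathcal V_\rho(A)$ is

$$\begin{aligned}\Omega^\star&=A+\xi_+(u+v)(u+v)^\top-\xi_-(u-v)(u-v)^\top\\&=A+(\xi_+-\xi_-)(uu^\top+vv^\top)+(\xi_++\xi_-)(uv^\top+vu^\top).\end{aligned}\tag{14}$$

By the equality case of (F4), every maximizer arises in this way. So far we have not used (8).

*(i)* Condition (8) gives $\xi_+\ge\xi_->0$, so $\Omega^\star\ge0$. Formula (10) follows from the first line of (14) and $u_0\pm v_0=\sqrt{A_{00}}\,(s\pm m)/s$.

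*(ii)* On the interval $\{b\in(0,1):f(b)<\rho\}$, let $a(b)>1$ solve $f(a)=\rho-f(b)$. Put $\eta(b)=a'(b)=-f'(b)/f'(a(b))>0$. Every solution of (9) satisfies $\eta(b)=\eta_0$, where $\eta_0=(s-m)/(s+m)\le1$. Wherever $\eta\le1$,
$$\eta'(b)=-\frac{f''(b)+\eta^2f''(a)}{f'(a)}<0 .$$
So $\eta-\eta_0$ has a negative derivative at each of its zeros. It therefore has exactly one zero and changes sign there.

*Converse.* Let $f$ be convex and let $(a,b)$ violate (8). Put
$$c=\frac{f'(a)+f'(b)}{f'(a)-f'(b)}\in[0,1),\qquad\rho=f(a)+f(b),\qquad l=e_1,$$
and $A=I+cE_{01}+\epsilon(E_{02}+E_{03})$, where $\epsilon>0$ and $c^2+2\epsilon^2<1$. Then $A$ is positive definite and non-negative, $s=1$ and $m=c$.

The pair $(a,b)$ satisfies the stationarity equations with $\gamma=2/(f'(a)-f'(b))$. By strict convexity it is the only solution of the problem in (9), so (14) is the only maximizer over $\mathcal V_\rho(A)$. Since $u_2=u_3=\epsilon$ and $v_2=v_3=0$, we get $\Omega^\star_{23}=(\xi_+-\xi_-)\epsilon^2<0$. By compactness, (2) fails. ∎

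### A.3 Proofs of Section 5

*Proof of Theorem 5.2.* For a convex generator, $h$ is analytic on $(-\infty,\bar y)$ and $h'=(f')^{-1}$. Hence $h(0)=0$, $h'(0)=1$, $h''>0$ and $h'(\bar y-)=\infty$. Put
$$\mathcal C=\{T\in\mathbb S^n:\lambda_{\max}(T)<\bar y\},\qquad\psi(T)=\operatorname{Tr}[Ah(T)].$$
The function $\psi$ is analytic on $\mathcal C$.

**Sufficiency.** Let $h$ be operator monotone. It is not affine, so $\bar y<\infty$ by (F5). The operator monotone substitution $y=2\bar y\zeta/(1+\zeta)$ maps $(-1,1)$ onto $(-\infty,\bar y)$. Applying (F5) in the variable $\zeta$ gives the stated representation, with $\tau=(1+\lambda)/(2\bar y)$. The measure $\nu$ has mass $h'(0)=1$, and $\nu\ne\delta_0$.

With $G_\tau=(I-\tau T)^{-1}\succ0$, we obtain for $T\in\mathcal C$ and symmetric $H\neq0$

$$\nabla\psi(T)=\int G_\tau AG_\tau\,\nu(\mathrm d\tau),\qquad\nabla^2\psi(T)[H,H]=\int2\tau\operatorname{Tr}[AG_\tau HG_\tau HG_\tau]\,\nu(\mathrm d\tau)>0.\tag{15}$$

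A unit top eigenvector $u$ of $T$ satisfies $u^\top\nabla\psi(T)u=h'(\lambda_{\max}(T))\,u^\top Au$. This tends to infinity at $\partial\mathcal C$. So the closure of $\psi$ is of Legendre type.

Writing $T=\sum_iy_iu_iu_i^\top$ gives the known variational formula ([9, Theorem 5.7], [6, Proposition 1]):
$$\psi^*(\Omega)=\sup_{(u_i)}\sum_i\sup_{y<\bar y}\big\{y\,u_i^\top\Omega u_i-h(y)\,u_i^\top Au_i\big\}=\mathbb M_f(\Omega,A).$$
The value is infinite outside $\mathbb S^n_+$. It is finite for $\Omega\succ0$, because the ratios in Definition 5.1 then stay in a compact subset of $(0,\infty)$. By (F3), $\mathbb M_f(\cdot,A)$ is of Legendre type and $\nabla\psi:\mathcal C\to\mathbb S^n_{++}$ is a bijection.

We now check Definition 2.3. The implicit function theorem and (15) give joint analyticity and a positive definite Hessian. Since $\psi(0)=0$ and $\nabla\psi(0)=A$, the function $\mathbb M_f(\cdot,A)$ vanishes exactly at $A$. Orthogonal invariance and homogeneity are clear from Definition 5.1. Additivity holds for positive definite arguments because $\psi$ and $\nabla\psi$ respect direct sums. It extends to the boundary because closed convex functions are continuous along segments issuing from the interior of their domain.

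So $\mathbb M_f$ is a Legendre divergence. By (15),
$$R_k(A,T)=\Big(\int\tau^k\,\nu(\mathrm d\tau)\Big)\sum_{i+j=k}T^iAT^j .$$
Theorems 3.1 and 3.2 give exactness and the two formulas.

**Necessity.** Let $\varphi$ be Legendre, of degree one and exact. In dimension one, $f=\varphi(\cdot,1)$ is a convex generator. Homogeneity gives $R_k(tA,T)=tR_k(A,T)$. Taking $A=T=1$ in (3),
$$\sum_{w\in\mathcal W_k}c_wt^{|w|-k}=t\sum_{w\in\mathcal W_k}c_w\qquad(t>0).$$
As $c_w\ge0$, only words with exactly one letter $\mathsf a$ occur. Put $R_0=A$. Integrating $\nabla\varphi^*=R$ and using cyclicity of the trace, we find for $T$ near $0$
$$\varphi^*(T,A)=\sum_{k\ge0}\frac{\langle R_k(A,T),T\rangle}{k+1}=\sum_{k\ge1}h_k\operatorname{Tr}[AT^k],$$
with constants $h_k$ independent of $n$ and $A$. The case $n=1$, $A=1$ identifies them as the Taylor coefficients of $h$.

Thus $\varphi^*(\cdot,A)=\psi$ near $0$, and hence on the convex open set $\mathcal C\cap\mathcal D$, where $\mathcal D=\operatorname{int}\operatorname{dom}\varphi^*(\cdot,A)$. If $\mathcal C\not\subseteq\mathcal D$, some segment from $0$ in $\mathcal C$ would reach $\partial\mathcal D$. There $\|\nabla\varphi^*\|\to\infty$ by (F3), while $\nabla\psi$ stays bounded. Hence $\varphi^*(\cdot,A)=\psi$ on all of $\mathcal C$.

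The function $\varphi^*(T,A)=\sup_{\Omega\succeq0}\{\langle\Omega,T\rangle-\varphi(\Omega,A)\}$ is nondecreasing in the Loewner order. So $\operatorname{Tr}[Ah(T)]\le\operatorname{Tr}[Ah(T')]$ for all $A\succ0$ and all $T\preceq T'$ in $\mathcal C$, which means $h(T)\preceq h(T')$. This holds in every dimension, and it passes to Hermitian matrices through their real representation. Therefore $h$ is operator monotone.

By the sufficiency part, every $\Omega\succ0$ equals $\nabla\psi(T)$ for some $T\in\mathcal C$. Then $\varphi(\Omega,A)=\langle\Omega,T\rangle-\psi(T)=\mathbb M_f(\Omega,A)$. Both sides are closed and convex in $\Omega$, so they also agree on the boundary. ∎

For $\nu=\delta_1$, the substitution $Y=I-T$ gives
$$\psi^*(\Omega)=\operatorname{Tr}[\Omega+A]-\inf_{Y\succ0}\operatorname{Tr}[\Omega Y+AY^{-1}].$$
The infimum equals $2\operatorname{Tr}(A^{1/2}\Omega A^{1/2})^{1/2}$ [4], so this divergence is $\mathbb W$.

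### A.4 Proofs of Section 6

*Proof of Theorem 6.1.* A single edge is a single-query matrix after relabeling. Lemma A.3 with $k=1$ gives $R_1(A,T)=\sum_{i,j}c_{ij}A^iTA^j$, where $c_{ij}\ge0$ and the series converges everywhere.

The map $R_1(A,\cdot)$ is the inverse of the Hessian of $\varphi(\cdot,A)$ at $A$. For $A=\operatorname{diag}(x,y)$, it multiplies $E_{01}$ by $\sum c_{ij}x^iy^j$. Since $\langle E_{01},E_{01}\rangle=2$, Taylor's formula gives $\kappa(x,y)=\sum c_{ij}x^iy^j$.

*(i)* If $\varphi$ has degree $d$, then $\kappa(tx,ty)=t^{2-d}\kappa(x,y)$. Only terms with $i+j=2-d$ can occur.

*(ii)* Here $\nabla\varphi=f'(\Omega)-f'(A)$. Differentiating at $\operatorname{diag}(x,y)$ in the direction $E_{01}$ gives
$$\kappa(x,y)\,\big(f'(x)-f'(y)\big)=x-y\qquad(x,y>0).$$
Taking $y=1$ shows that $f'(x)=(x-1)/\kappa(x,1)$ extends meromorphically to $\mathbb C$. The displayed identity persists off the poles, so the extension is injective there. By the open mapping theorem it is an injective map from $\mathbb C$ to the Riemann sphere, and hence a Möbius map. It vanishes at $1$, and it has a pole at $0$ because $f'(0+)=-\infty$. So $f'(x)=C(1-1/x)$ for some $C>0$, which is the log-determinant case. ∎

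### A.5 Additional Discussions

**The hypotheses of Theorem 4.4 in Example 4.3.** The ratio $f'(x)/(x-1)$ equals $\frac{\log x}{x(x-1)}$, $\frac{x+1}{2x^2}$ and $1/\Theta$ in the three cases. Each is decreasing, so (8) holds. The bounds on $f''$ are checked as follows.

- For Fisher-Rao, $f''=(1-\log x)/x^2$ is at least $1$ on $(0,1]$ and at least $-1/(2e^3)$ everywhere.
- For Jeffreys, $f''=x^{-3}$.
- For Rényi with $r\in[0,1]$, we have $f''\ge(1-\zeta^2)/(1+\zeta)^2\ge1$ when $-1<\zeta\le0$, and $f''>-\zeta^2/(1+\zeta)^2>-1$ when $\zeta>0$.

**Rényi orders above one.** For $r>1$, set $f=+\infty$ on $[r/(r-1),\infty)$. The divergence is still regular, and $g$ is analytic, bounded and nonconstant on $[0,\infty)$. By (F2), some $g_k$ is negative, so Theorem 3.1 rules out exactness. The log-determinant divergence is thus the endpoint of the exact Rényi family.

**The log-determinant proof in [11].** That proof treats $\widehat\Omega^{1/2}$ as entrywise non-negative. This can fail: the square root of $I+\epsilon(E_{01}+E_{12})$ has $(0,2)$ entry $-\epsilon^2/8+O(\epsilon^4)$. The theorem itself is correct, and formula (7) proves it using only products of $\widehat\Omega$ and $V$.
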